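\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\PY}{\mathbb{P}^{\mathbf{Y}}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\F}[1]{\mathcal{I}(#1)}
\newcommand{\iF}[1]{\mathcal{I}(#1)^{-1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{A short proof of the large-sample limit theorem\\ for random-walk Metropolis algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

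\begin{document}
\maketitle

\begin{abstract}
Random-walk Metropolis algorithms can be tuned by studying their limit as the sample size grows. Schmon and Gagnon justified this by showing that, under a Bernstein--von Mises theorem, the standardized chain, its acceptance rate and its expected squared jumping distance converge to those of an algorithm with a Gaussian target. Their proof combines a general theorem on random Markov chains with several pages of estimates on transition kernels. We derive all three conclusions, under the same assumptions, from Markov's inequality, Slutsky's lemma and the continuous mapping theorem. No transition kernel appears in the argument. It also covers singular proposal covariances and, with one line changed, chains started out of stationarity.
\end{abstract}

\section{Introduction}

\subsection{Random-walk Metropolis algorithms}

Let $\pi_n$ be the posterior density of a parameter $\btheta \in \R^d$ after $n$ observations. A \textit{random-walk Metropolis} (\textsc{rwm}) algorithm \citep{Metropolis1953} explores $\pi_n$ by repeating the following step. At the state $\btheta$, it draws a standard normal vector $\beps$ and an independent uniform variable $U$ on $(0,1)$, and it moves to $\btheta + \mathbf{S}_n \beps$ if
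\[
 \pi_n(\btheta + \mathbf{S}_n \beps) - U \, \pi_n(\btheta) > 0.
\]
Otherwise it stays at $\btheta$. When $\pi_n(\btheta) > 0$, the move thus has the usual acceptance probability $\min\{1, \pi_n(\btheta + \mathbf{S}_n \beps) / \pi_n(\btheta)\}$. The density $\pi_n$ is invariant for every choice of the $d \times d$ scaling matrix $\mathbf{S}_n$, but the efficiency of the algorithm depends strongly on that choice.

\subsection{Optimal scaling and large-sample limits}\label{sec:earlier}

The best-known tuning rule, which aims at an acceptance rate of $0.234$, was obtained by \citet{Roberts1997} for product targets as $d \to \infty$. \citet{SchmonGagnon2022} keep $d$ fixed and let $n \to \infty$. Their Theorem~1, restated as Theorem~\ref{theo:main} below, identifies the limit as a \textsc{rwm} algorithm with a Gaussian target. It also shows that the acceptance rate and the \textit{expected squared jumping distance} (\textsc{esjd}) converge, which is the basis of their tuning guidelines.

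Their proof rests on Theorem~2 of \citet{Schmon2021}, a criterion for weak convergence of random Markov chains in the tradition of \citet{Karr1975}. To apply it, they show that the transition kernels converge in an integrated sense, using a total-variation bound for Gaussians from \citet{Devroye2018}, and that the limiting kernel preserves continuity. The \textsc{esjd} then calls for a second round of estimates with a quadratic weight, together with the continuity of the Cholesky factorization. We know of no other proof of the theorem.

Related work also proceeds by comparing kernels. In a large-sample study of data augmentation, \citet[Lemma~3 of the arXiv version]{Kamatani2014} shows that stationary chains converge when the joint laws of two consecutive states converge in total variation. \citet{Caprio2023} bound the distance between Metropolis--Hastings kernels in terms of the distance between their targets. Kamatani's lemma offers another way to the convergence of the chains when the limiting proposal is non-degenerate, but one must still compare the proposal densities and the accepted and rejected parts of the kernels.

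\subsection{Contributions}

We work with the accept--reject test itself. The test evaluates the target at two points, and both are unlikely to fall where the standardized posterior density differs appreciably from its Gaussian limit. Once this is known, the theorem follows by passing to the limit in the recursion that defines the algorithm. Passing to the limit in a stochastic model through a continuous map is a classical method \citep[see, e.g.,][]{Whitt2002}, and the theorem is that of \citet{SchmonGagnon2022}. What we add is:
\begin{itemize}
\itemsep 0mm
 \item[(i)] a proof of the whole theorem from one elementary inequality and textbook facts on convergence in distribution, with no appeal to a limit theorem for Markov chains and no invertibility condition on the proposal covariance (Section~\ref{sec:asymptotics} and Appendix~\ref{sec:proofs});
 \item[(ii)] two extensions that come with the argument, to other norms in the \textsc{esjd} and to non-stationary starts (Section~\ref{sec:analysis}).
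\end{itemize}

\subsection{Notation and framework}

We keep the setting of \citet{SchmonGagnon2022}. The data sequence has law $\PY$, the true parameter is $\btheta_0$, and $\hat{\btheta}_n$ is an estimator of it. The Fisher information is $\F{\btheta}$, and $\F{\btheta_0}$ is positive definite. We write $\varphi(\,\cdot\,; \boldsymbol\mu, \boldsymbol\Sigma)$ for a Gaussian density, $\mathbf{1}$ for the identity matrix, $\mathbb{I}$ for an indicator, and $\|\bz\|_{\bJ}^2 := \bz^T \bJ \bz$.

The symbols $\Prob$ and $\E$ refer to the randomness of the algorithm, given the data. An expectation is therefore a function of the data. A sequence of chains \textit{converges weakly in $\PY$-probability} if the expectation of each bounded continuous function of finitely many states converges in $\PY$-probability.

We recall the \textit{subsequence criterion}: a sequence converges in probability if and only if each of its subsequences has a further subsequence converging almost surely to that limit. Convergence in distribution is denoted by $\Rightarrow$. If $X_n \Rightarrow X$, the following hold \citep[Theorems 2.7, 2.8, 3.1 and 3.5]{Billingsley1999}:
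\begin{itemize}
\itemsep 0mm
 \item $g(X_n) \Rightarrow g(X)$ if $g$ is measurable and almost surely continuous at $X$ (continuous mapping);
 \item $(X_n, V_n) \Rightarrow (X, V)$ if $V_n \Rightarrow V$ and each of these pairs has independent components;
 \item $V_n \Rightarrow X$ if $V_n - X_n \to 0$ in probability (Slutsky's lemma);
 \item $\E[X_n] \to \E[X]$ if the $X_n$ are uniformly integrable.
\end{itemize}
The proofs use no other limit theorems.

\section{Large-sample asymptotics of RWM}\label{sec:asymptotics}

The theorem has three assumptions. The first says that the posterior is asymptotically Gaussian; sufficient conditions are given in \citet[Theorem 10.1]{vanderVaart1998}.

\begin{assumption}[Bernstein--von Mises theorem]\label{assu:posterior}
In $\PY$-probability, $\hat{\btheta}_n \to \btheta_0$ and
\[
 \int \left|\pi_n(\btheta) - \varphi(\btheta; \hat{\btheta}_n, \iF{\btheta_0} / n)\right| \mathrm{d}\btheta \to 0.
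\]
\end{assumption}

The second makes the steps shrink at the same rate as the posterior.

\begin{assumption}[Proposal scaling]\label{assu:proposal}
For a constant $\lambda > 0$ and possibly data-dependent matrices $\bM_n$, we have $\mathbf{S}_n = \lambda n^{-1/2} \bM_n$. For some matrix $\bM$, we have $\bM_n \bM_n^T \to \bM \bM^T$ entrywise in $\PY$-probability.
\end{assumption}

In the coordinates $\bz = n^{1/2}(\btheta - \hat{\btheta}_n)$, the posterior and its Gaussian approximation have densities
\[
 p_n(\bz) := n^{-d/2} \, \pi_n(\hat{\btheta}_n + n^{-1/2} \bz) \qquad \text{and} \qquad p(\bz) := \varphi(\bz; \mathbf{0}, \iF{\btheta_0}).
\]
The algorithm becomes the \textsc{rwm} chain $\Xi_n := (\bZ_{k,n})_{k \geq 0}$ with target $p_n$ and scaling matrix $\lambda \bM_n$. Its candidate limit is the \textsc{rwm} chain $\Xi := (\bZ_k)_{k \geq 0}$ with target $p$ and scaling matrix $\lambda \bM$.

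\begin{assumption}[Stationarity]\label{assu:stationarity}
The initial states satisfy $\bZ_{0,n} \sim p_n$ and $\bZ_0 \sim p$, so that $\bZ_{k,n} \sim p_n$ and $\bZ_k \sim p$ for every $k$.
\end{assumption}

\begin{theorem}[\citealp{SchmonGagnon2022}]\label{theo:main}
Suppose that Assumptions \ref{assu:posterior}--\ref{assu:stationarity} hold. Then, in $\PY$-probability as $n \to \infty$:
\begin{itemize}
 \item[(i)] $\Xi_n$ converges weakly to $\Xi$;
 \item[(ii)] with $\beps$ standard normal and independent of the initial states,
 \[
  \E\left[\min\left\{1, \frac{p_n(\bZ_{0,n} + \lambda \bM_n \beps)}{p_n(\bZ_{0,n})}\right\}\right] \to \E\left[\min\left\{1, \frac{p(\bZ_0 + \lambda \bM \beps)}{p(\bZ_0)}\right\}\right];
 \]
 \item[(iii)] in the case where $\bM_n \bM_n^T = \iF{\hat{\btheta}_n}$ and $\bM \bM^T = \iF{\btheta_0}$, for every $k$,
 \[
  \E\left[\|\bZ_{k+1,n} - \bZ_{k,n}\|_{\F{\hat{\btheta}_n}}^2\right] \to \E\left[\|\bZ_{k+1} - \bZ_k\|_{\F{\btheta_0}}^2\right].
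 \]
\end{itemize}
\end{theorem}

All proofs are in Appendix~\ref{sec:proofs}. The expectations in the theorem are bounded uniformly in $n$ and in the data, those in (iii) by $\lambda^2 d$, so they also converge in $\PY$-mean.

\section{Analysis and extensions of the argument}\label{sec:analysis}

Section~\ref{sec:idea} explains the proof informally, and Section~\ref{sec:extensions} states two further results that it yields.

\subsection{Why kernels are not needed}\label{sec:idea}

The difficulty is that the algorithm evaluates $p_n$ at points, whereas Assumption~\ref{assu:posterior} controls only $\int |p_n - p|$. By Markov's inequality, however, the set where $|p_n - p|$ exceeds a given tolerance has small volume. Every translate of it has the same volume, and hence small probability under $p_n$. The current state and the proposal thus both avoid this set with high probability, \textit{whatever the law of the increment}. So $p_n$ can be replaced by the continuous function $p$ in the test. One step of the algorithm is then a continuous function of its inputs, except at a tie, and ties have probability zero in the limit.

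The increments only have to converge in distribution. This is why we need not assume that $\bM$ is invertible, a condition that is absent from Assumption~\ref{assu:proposal} but is used in the original proof. Without it, convergence in total variation can fail. For $\bM_n = n^{-1} \mathbf{1}$ and $\bM = \mathbf{0}$, the chain $\Xi$ never moves, while Result (ii) shows that $\Xi_n$ moves at its first step with probability tending to one.

\subsection{Other norms and other starting distributions}\label{sec:extensions}

In Result (iii), the norm need not be matched to the proposal.

\begin{proposition}[General norms]\label{prop:norms}
Suppose that Assumptions \ref{assu:posterior}--\ref{assu:stationarity} hold, and let $\bJ_n$ be positive semi-definite matrices with $\bJ_n \to \bJ$ in $\PY$-probability. Then, for every $k$, in $\PY$-probability,
\[
 \E\left[\|\bZ_{k+1,n} - \bZ_{k,n}\|_{\bJ_n}^2\right] \to \E\left[\|\bZ_{k+1} - \bZ_k\|_{\bJ}^2\right].
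\]
\end{proposition}

In their appendix, \citet{SchmonGagnon2022} also obtain the conclusion of (iii) under a weaker condition: replacing $\bM_n$ by $\bM$ and $\F{\hat{\btheta}_n}$ by $\F{\btheta_0}$, while keeping the target $p_n$, changes the \textsc{esjd} by a vanishing amount. That version follows from Proposition~\ref{prop:norms} with $\bM_n = \bM$ and $\bJ_n = \F{\btheta_0}$.

Stationarity can be relaxed as well. The next result applies, for instance, when the first parameter value is drawn from $\varphi(\,\cdot\,; \hat{\btheta}_n, \mathbf{1}/n)$.

\begin{proposition}[Non-stationary starts]\label{prop:start}
In place of Assumption~\ref{assu:stationarity}, suppose that $\bZ_{0,n}$ and $\bZ_0$ have densities $\mu_n$ and $\mu$, where $\mu$ is bounded and $\int |\mu_n - \mu| \to 0$ in $\PY$-probability. Then Theorem~\ref{theo:main} still holds, with (ii) read as the convergence of the probability of acceptance at any fixed iteration.
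\end{proposition}

\section{Discussion}

The large-sample limit of \textsc{rwm} comes down to the fact that the algorithm rarely evaluates the target on a set of small volume. The only properties of the Gaussian density $p$ that enter the argument are that it is bounded, continuous and positive. Results (i) and (ii) and Proposition~\ref{prop:norms} therefore hold for any limiting density with these properties, including the Gaussian limits of misspecified models. Like the original theorem, our results concern a fixed number of iterations and come without a rate. They do not assert that integrated autocorrelation times converge.

\appendix

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Let $\delta_n := \int |p_n - p|$, which is the integral in Assumption~\ref{assu:posterior} after a change of variables. By the subsequence criterion, applied to the assumptions and then to the conclusions, it suffices to treat fixed data for which $\delta_n \to 0$ and $\bM_n \bM_n^T \to \bM \bM^T$. From here on, only the algorithm is random.

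Take standard normal vectors $\beps_k$ and uniform variables $U_k$, independent of each other and of the initial states, and set $\bW_{k,n} := \lambda \bM_n \beps_k$. The chain $\Xi_n$ is given by
\begin{equation}\label{eq:recursion}
 \bZ_{k+1,n} = \bZ_{k,n} + \bW_{k,n} \, \mathbb{I}\{D_{k,n} > 0\}, \qquad D_{k,n} := p_n(\bZ_{k,n} + \bW_{k,n}) - U_k \, p_n(\bZ_{k,n}),
\end{equation}
and $\Xi$ is given by the same formulae without the index $n$.

For $\eta > 0$, the set $G_n := \{|p_n - p| > \eta\}$ has Lebesgue measure at most $\delta_n / \eta$, by Markov's inequality. Since $p_n \leq |p_n - p| + \sup p$, we have for every $\bw \in \R^d$
\begin{equation}\label{eq:key}
 \Prob(\bZ_{k,n} + \bw \in G_n) = \int_{G_n - \bw} p_n \leq \delta_n + \frac{\delta_n}{\eta} \sup p.
\end{equation}
We use this with $\bw = \mathbf{0}$ and, conditioning on $\bW_{k,n}$, which is independent of $\bZ_{k,n}$, with $\bw = \bW_{k,n}$. It shows that $p_n - p$ tends to $0$ in probability at both points in \eqref{eq:recursion}, so that
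\begin{equation}\label{eq:replace}
 D_{k,n} = p(\bZ_{k,n} + \bW_{k,n}) - U_k \, p(\bZ_{k,n}) + o_{\Prob}(1).
\end{equation}

\emph{Result (i).} Let $\bH_{k,n} := (\bZ_{0,n}, \ldots, \bZ_{k,n})$ and $\bH_k := (\bZ_0, \ldots, \bZ_k)$. We show by induction that $\bH_{k,n} \Rightarrow \bH_k$. This holds for $k = 0$ because $\delta_n \to 0$. Suppose that it holds for $k$. We have $\bW_{k,n} \Rightarrow \bW_k$, as these are centred Gaussian vectors with converging covariances. By independence, $(\bH_{k,n}, \bW_{k,n}, U_k) \Rightarrow (\bH_k, \bW_k, U_k)$. The continuity of $p$, \eqref{eq:replace} and Slutsky's lemma then give
\begin{equation}\label{eq:joint}
 (\bH_{k,n}, \bW_{k,n}, D_{k,n}) \Rightarrow (\bH_k, \bW_k, D_k).
\end{equation}
By \eqref{eq:recursion}, $\bH_{k+1,n}$ and $\bH_{k+1}$ are the images of these triples under one map, which is continuous wherever its last argument is non-zero. Moreover, $\Prob(D_k = 0) = 0$, because $p > 0$ and $U_k$ is uniform and independent of $(\bZ_k, \bW_k)$. Hence $\bH_{k+1,n} \Rightarrow \bH_{k+1}$ by continuous mapping.

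\emph{Result (ii).} The two expectations equal $\Prob(D_{0,n} > 0)$ and $\Prob(D_0 > 0)$. The first converges to the second by \eqref{eq:joint}, since $\Prob(D_0 = 0) = 0$.

\emph{Result (iii).} Here $\F{\hat{\btheta}_n} = (\bM_n \bM_n^T)^{-1} \to \F{\btheta_0}$, so Result (i) and continuous mapping give
\[
 \|\bZ_{k+1,n} - \bZ_{k,n}\|_{\F{\hat{\btheta}_n}}^2 \Rightarrow \|\bZ_{k+1} - \bZ_k\|_{\F{\btheta_0}}^2.
\]
The left-hand side is at most $\|\lambda \bM_n \beps_k\|_{\F{\hat{\btheta}_n}}^2 = \lambda^2 \|\beps_k\|^2$. It is thus uniformly integrable, and the expectations converge.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:norms}]
Fix the data as above, with $\bJ_n \to \bJ$ as well. The squared jumps converge in distribution by Result (i). They are at most $\lambda^2 \operatorname{tr}(\bJ_n \bM_n \bM_n^T) \, \|\beps_k\|^2$, and the traces converge, so the squared jumps are uniformly integrable.
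\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:start}]
Fix the data as above, with $\int |\mu_n - \mu| \to 0$ as well. Then $\bZ_{0,n} \Rightarrow \bZ_0$, and only \eqref{eq:replace} needs a new justification. Both $\bZ_{k,n}$ and $\bZ_{k,n} + \bW_{k,n}$ are among the points $\bZ_{0,n} + \sum_{j \in A} \bW_{j,n}$ with $A \subseteq \{0, \ldots, k\}$. For each fixed $A$, the sum is independent of $\bZ_{0,n}$. Arguing as in \eqref{eq:key}, the probability that one of these points lies in $G_n$ is at most
\[
 2^{k+1} \left(\int |\mu_n - \mu| + \frac{\delta_n}{\eta} \sup \mu\right) \to 0.
\]
This gives \eqref{eq:replace}. The rest of the proof is unchanged, the probability of acceptance at iteration $k$ being $\Prob(D_{k,n} > 0)$.
\end{proof}

\end{document}
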